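\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}_{\eta,h}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\Hd}{H_{\rm div}(\Omega)}
\newcommand{\kub}{\kappa_{\rm ub}}
\newcommand{\ks}{\kappa^{\star}}

\begin{document}

\title{A Short Proof of the Conditioning Bound for the Preconditioned Serre-Green-Naghdi Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Shirokoff and Choi introduced a constant coefficient preconditioner for the constraint operator of the two-dimensional Serre-Green-Naghdi (SGN) equations, with periodic or impermeable boundaries. They bounded the resulting condition number and generalized eigenvalues, assuming a bounded bottom slope and a water depth bounded above and away from zero. We prove their theorem under the same hypotheses by applying Young's inequality twice to the single cross term in the kinetic energy. The proof uses no matrices, changes of coordinates or eigenvalue computations.

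For variable bathymetry the argument also lowers the constant multiplying the cubed depth ratio from about $19.28$ to $2(4+\sqrt{13})\approx15.21$. A periodic example shows that this constant cannot be lowered further.
\end{abstract}

\section{Introduction}
The Serre-Green-Naghdi (SGN) equations \cite{Serre,GN} describe long water waves whose amplitude may be comparable to the depth. They add dispersion to the shallow water equations, at the price of a linear PDE that must be solved for the velocity at every time step. The operator $\mG$ in this constraint depends on the bathymetry $h$ and on the water depth $\eta$, so it changes as the wave moves.

Feng, Shirokoff and Choi \cite{FSC} precondition $\mG$ with a constant coefficient operator $\mA$. Their main result \cite[Theorem~4.1]{FSC} gives an explicit number $\kub$ that bounds the condition number of $\mA^{-1}\mG$, and places the generalized eigenvalues in $[\kub^{-1},1]$. This result underlies both their conjugate gradient solver and their linearly implicit time-stepping. Our purpose is to give it a simpler proof.

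\subsection{Prior Work on the Constraint Operator}
The only proof of the theorem known to us is \cite[Appendix~A]{FSC}. It represents the energy density of $\mG$ by a $3\times3$ matrix field, and block diagonalizes that field with a Householder reflection chosen at each point. It then factors the remaining $2\times2$ block and bounds the middle factor by its eigenvalues $\lambda_\pm=\frac16(4\pm\sqrt{13})$. The resulting semidefinite inequalities are transferred back to the original coordinates and integrated.

Continuity and coercivity of $\mG$ were known earlier from the well-posedness theory; see Israwi \cite[Lemma~1]{Israwi} in one dimension and Duch\^ene and Israwi \cite[Lemma~2.3]{DI} in two. Closest to our argument is the proof of \cite[Lemma~2.1]{Inci}, where Inci obtains coercivity in one dimension from Young's inequality. Our lower estimate is that estimate, with the same weights. It can also be read off from the sum of squares form of the energy in Noelle, Parisot and Tscherpel \cite[\S2.1]{NPT}. These results do not concern preconditioning and do not supply the explicit upper estimate that the theorem needs.

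\subsection{Contribution and Organization}
With $p=\nabla h\cdot\vu$ and $q=\eta\,\nabla\cdot\vu$, the energy density of $\mG$ is $\eta(|\vu|^2+p^2+pq+\frac13q^2)$. Only $pq$ lacks a sign. We show that the theorem, under its original hypotheses ($\eta$, $1/\eta$ and $\nabla h$ bounded, $\eta>0$), follows directly from two cases of Young's inequality:
\[
 -p^2-\tfrac14q^2\;\le\; pq\;\le\;(\lambda_+-1)\,p^2+(\lambda_+-\tfrac13)\,q^2 .
\]
This line and the bound $|p|\le|\nabla h||\vu|$ replace all of the matrix analysis described above. They also give a better constant when the bottom is not flat. We keep from \cite{FSC} the coefficients of $\mA$ and the standard step of integrating a pointwise comparison.

We fix notation in \S\ref{Sec:Background} and state the theorem in \S\ref{Sec:Bound}. An exact test case (\S\ref{Sec:Test}) shows that the new constant is sharp. Appendix~\ref{App:Proof} contains the complete proof. Appendix~\ref{App:Opt}, which that proof does not use, compares the bound with the condition number of every other choice of constant coefficients.

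\section{Mathematical Background}\label{Sec:Background}
This section recalls the setting of \cite[\S3]{FSC}.

\subsection{Operators and Bilinear Forms}
Let $\Omega$ be a Lipschitz domain in $\mathbb{R}^2$ or the torus $\mathbb{T}^2$. The space $\Hd$ consists of the real fields $\vu\in L^2(\Omega)^2$ with $\nabla\cdot\vu\in L^2(\Omega)$ and, if there is a boundary, zero normal trace. For constants $\sigma,\alpha>0$, the two operators are
\begin{align*}
 \mA\vu&=\sigma\vu-\alpha\nabla(\nabla\cdot\vu),\\
 \mG\vu&=\eta\vu-\nabla\big(\tfrac13\eta^3\nabla\cdot\vu+\tfrac12\eta^2\nabla h\cdot\vu\big)
 +\big(\tfrac12\eta^2\nabla\cdot\vu+\eta\nabla h\cdot\vu\big)\nabla h .
\end{align*}
They are understood weakly, through the symmetric bilinear forms $A$ and $B$ on $\Hd$ determined by
\begin{align}
 A[\vu,\vu]&=\int_\Omega\Big[\sigma|\vu|^2+\alpha(\nabla\cdot\vu)^2\Big]\du\vx,\\
 B[\vu,\vu]&=\int_\Omega\Big[\eta|\vu|^2+\eta(\nabla h\cdot\vu)^2
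 +\eta^2(\nabla h\cdot\vu)(\nabla\cdot\vu)+\tfrac13\eta^3(\nabla\cdot\vu)^2\Big]\du\vx.\label{Eq:B}
\end{align}

\subsection{Condition Number and Generalized Eigenvalues}
The condition number of $\mA^{-1}\mG$ is
\begin{equation}\label{Eq:kappa}
 \kappa_{\mA}(\mG)\equiv\frac{\mu_{\max}}{\mu_{\min}},\qquad
 \mu_{\min}\equiv\inf_{\vu\ne0}\frac{B[\vu,\vu]}{A[\vu,\vu]},\qquad
 \mu_{\max}\equiv\sup_{\vu\ne0}\frac{B[\vu,\vu]}{A[\vu,\vu]},
\end{equation}
where $\vu$ ranges over $\Hd$. A number $\lambda$ is a generalized eigenvalue if some $\vu\ne0$ satisfies
\begin{equation}\label{Eq:EV}
 B[\vu,\vv]=\lambda A[\vu,\vv]\qquad\text{for all }\vv .
\end{equation}
In \eqref{Eq:EV} we allow complex $\lambda$ and fields in the complexification of $\Hd$, extending $A$ and $B$ bilinearly.

\section{Conditioning Bound for the Operator $\mG$}\label{Sec:Bound}
All maxima and minima over $\Omega$ are essential suprema and infima. Write $\rho\equiv\eta_{\max}/\eta_{\min}$ and $\lambda_+\equiv\frac16(4+\sqrt{13})$. The coefficients and the bound of \cite{FSC} are as follows.
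\begin{itemize}
\item Flat bathymetry ($\nabla h=0$ almost everywhere):
\begin{equation}\label{Eq:Flat}
 \sigma^\star\equiv\eta_{\max},\qquad\alpha^\star\equiv\tfrac13\eta_{\max}^3,\qquad\kub\equiv\rho^3 .
\end{equation}
\item Variable bathymetry (all other $h$):
\begin{equation}\label{Eq:Var}
 \sigma^\star\equiv\max_\Omega\,\eta\big(1+\lambda_+|\nabla h|^2\big),\quad
 \alpha^\star\equiv\lambda_+\eta_{\max}^3,\quad
 \kub\equiv\max\Big\{\frac{\sigma^\star}{\eta_{\min}},\frac{4+\sqrt{13}}{4-\sqrt{13}}\,\rho^3\Big\}.
\end{equation}
\end{itemize}
Our proof produces the number
\begin{equation}\label{Eq:ks}
 \ks\equiv\max\Big\{\frac{\sigma^\star}{\eta_{\min}},\frac{\alpha^\star}{c\,\eta_{\min}^3}\Big\},\qquad
 c\equiv\begin{cases}1/3&\text{for flat bathymetry,}\\ 1/12&\text{for variable bathymetry.}\end{cases}
\end{equation}
In the flat case $\ks=\max\{\rho,\rho^3\}=\kub$. In the variable case the second entry is $2(4+\sqrt{13})\rho^3$, so $\ks\le\kub$ because $0<4-\sqrt{13}<\frac12$. The following statement therefore contains \cite[Theorem~4.1]{FSC}.

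\begin{theorem}\label{Thm:Main}
Let $\eta,\nabla h\in L^\infty(\Omega)$ with $\eta_{\min}>0$, and give $\mA$ the coefficients $(\sigma^\star,\alpha^\star)$ of \eqref{Eq:Flat}--\eqref{Eq:Var}. Then
\[
 \kappa_{\mA}(\mG)\le\ks\le\kub ,
\]
and every generalized eigenvalue is real and belongs to $[1/\ks,1]\subseteq[1/\kub,1]$.
\end{theorem}
The proof is in Appendix~\ref{App:Proof}. Two remarks describe its relation to the original.

\begin{remark}[Where the constant improves]
In scalar notation, the lower estimate in \cite{FSC} amounts to $p^2+pq+\frac13q^2\ge\lambda_-(p^2+q^2)$, after which the term $\lambda_-p^2$ is discarded. Spending all of $p^2$ on the cross term leaves $\frac1{12}q^2$ in place of $\lambda_-q^2$, so $\lambda_-$ never appears. The upper estimate has the same constant in both proofs.
\end{remark}

\begin{remark}[Other coefficients and dimensions]
The proof uses neither the boundary conditions nor the dimension of $\Omega$. It also applies to any $\sigma\ge\sigma^\star$ and $\alpha\ge\alpha^\star$, provided these values are used in \eqref{Eq:ks}. This covers the alternative coefficients of \cite[Remark~4]{FSC}.
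\end{remark}

\section{An Exact Test Case: Zigzag Bathymetry}\label{Sec:Test}
Take $\Omega=\mathbb{T}^2$ and $\eta\equiv1$. Let $h=h(x)$ be continuous, periodic and piecewise linear with slopes $\pm s$, where $s>0$. Then $\sigma^\star=1+\lambda_+s^2$ and $\alpha^\star=\lambda_+$. For $r\in\mathbb{R}$, the Lipschitz field $\vu=(e^{rh},0)$ has $p^2=s^2|\vu|^2$ and $q=rp$, so its Rayleigh quotient is
\[
 R(r)\equiv\frac{B[\vu,\vu]}{A[\vu,\vu]}=\frac{1+s^2(1+r+\frac13r^2)}{1+\lambda_+s^2(1+r^2)} .
\]

The assertion $R(r)\le1$ is equivalent to $r\le(\lambda_+-1)+(\lambda_+-\frac13)r^2$. Thus the upper Young inequality is necessary for $B\le A$, as well as sufficient. Equality holds at $r=2(\lambda_+-1)$, so $\mu_{\max}=1$.

Next fix $1\le C\le12$, and choose $s$ so that $\sigma^\star=C\lambda_+$. Formula \eqref{Eq:ks} with $c=1/C$ then has the value $C\lambda_+$, whereas
\[
 \kappa_{\mA}(\mG)\ge\frac1{R(-2)}=C\lambda_+\,\frac{1+4s^2/C}{1+s^2/3}.
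\]
For $C=12$, this and Theorem~\ref{Thm:Main} give $\kappa_{\mA}(\mG)=\ks=2(4+\sqrt{13})$. For $C<12$ the right side exceeds $C\lambda_+$. Hence the bound $\ks$ is attained, and the theorem becomes false if $1/12$ in \eqref{Eq:ks} is replaced by any larger constant.

\section{Discussion and Conclusions}
The bathymetry enters the SGN kinetic energy only through the scalar $\nabla h\cdot\vu$. Once that scalar is treated as a variable, the direction of $\nabla h$ plays no role, and the theorem of Feng, Shirokoff and Choi reduces to bounding one product from above and below. As in \cite{FSC}, the depth must stay away from zero. Appendix~\ref{App:Opt} shows that no choice of $(\sigma,\alpha)$ avoids the growth $\rho^3$ as a dry state is approached.

\appendix
\section{Proof of Theorem~\ref{Thm:Main}}\label{App:Proof}
\begin{proof}
Let $\vu\in\Hd$, and put $p=\nabla h\cdot\vu$ and $q=\eta\,\nabla\cdot\vu$. The integrand in \eqref{Eq:B} is
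\[
 E=\eta\big(|\vu|^2+p^2+pq+\tfrac13q^2\big).
\]
If $a,b>0$ and $ab=\frac14$, then $|pq|\le ap^2+bq^2$, since the difference is $(\sqrt a\,|p|-\sqrt b\,|q|)^2$. Bound $pq$ from below using $(a,b)=(1,\frac14)$, and from above using $(a,b)=(\lambda_+-1,\lambda_+-\frac13)=\frac16(\sqrt{13}-2,\sqrt{13}+2)$. This gives
\[
 \eta\big(|\vu|^2+\tfrac1{12}q^2\big)\le E\le\eta\big(|\vu|^2+\lambda_+p^2+\lambda_+q^2\big).
\]
Since $|p|\le|\nabla h||\vu|$, for variable bathymetry we obtain, almost everywhere,
\begin{equation}\label{Eq:Pointwise}
 \eta_{\min}|\vu|^2+c\,\eta_{\min}^3(\nabla\cdot\vu)^2\le E\le\sigma^\star|\vu|^2+\alpha^\star(\nabla\cdot\vu)^2 .
\end{equation}
For flat bathymetry $E=\eta|\vu|^2+\frac13\eta^3(\nabla\cdot\vu)^2$, and \eqref{Eq:Pointwise} is immediate. By \eqref{Eq:ks}, the left side of \eqref{Eq:Pointwise} is at least $1/\ks$ times the right side. Integrating,
\begin{equation}\label{Eq:Forms}
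 \frac1{\ks}A[\vu,\vu]\le B[\vu,\vu]\le A[\vu,\vu],
\end{equation}
so $\kappa_{\mA}(\mG)\le\ks$ by \eqref{Eq:kappa}.

Finally, let $\vu=\vu_1+i\vu_2\ne0$ solve \eqref{Eq:EV}, with $\vu_1,\vu_2$ real. Taking $\vv=\vu_1-i\vu_2$ and using symmetry gives
\[
 \lambda=\frac{B[\vu_1,\vu_1]+B[\vu_2,\vu_2]}{A[\vu_1,\vu_1]+A[\vu_2,\vu_2]},
\]
which is real and lies in $[1/\ks,1]$ by \eqref{Eq:Forms}.
\end{proof}

\section{Quasi-optimality for the Condition Number Itself}\label{App:Opt}
In \cite[Theorem~B.1]{FSC}, $\kub$ is shown to be within a constant factor of the best bound obtainable from a pointwise matrix inequality. That proof bounds all such estimates from below by
\[
 \Gamma\equiv\max\Big\{\frac1{\eta_{\min}}\max_\Omega\,\eta\big(1+|\nabla h|^2\big),\ \rho^3\Big\}.
\]
We show that $\Gamma$ is a lower bound for the condition number itself. The method is the classical one of testing with localized oscillations. For operators preconditioned by the Laplacian, related results linking the spectrum to the values of the coefficients appear in \cite{NTH,GNS}. Here we do use that $\Omega$ is two-dimensional.

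\begin{theorem}
Let $\eta,\nabla h\in L^\infty(\Omega)$ with $\eta_{\min}>0$, and let $\mA$ have arbitrary constant coefficients $\sigma,\alpha>0$. Then
\[
 \kappa_{\mA}(\mG)\ge\Gamma\ge\frac{\ks}{2(4+\sqrt{13})}.
\]
For flat bathymetry, $(\sigma^\star,\alpha^\star)$ minimizes the condition number, and the minimum is $\rho^3$.
\end{theorem}

\begin{proof}
The forms $A$ for different $(\sigma,\alpha)$ are equivalent, so $0<\mu_{\min}\le\mu_{\max}<\infty$ by \eqref{Eq:Forms}. Fix a unit vector $\vxi$ and a smooth real function $\phi$ with compact support in a small disk in $\Omega$. Let $\perp$ denote rotation by a right angle, and set
\[
 \psi_k=k^{-1}\phi\sin(k\,\vxi\cdot\vx),\qquad\chi_k=\phi\cos(k\,\vxi\cdot\vx).
\]
The fields $\vu=(\nabla\psi_k)^\perp$ and $\vu=\psi_k\vxi$ belong to $\Hd$. Up to $O(1/k)$ in $L^2$, the pair $(\vu,\nabla\cdot\vu)$ equals $(\chi_k\vxi^\perp,0)$ for the first field and $(0,\chi_k)$ for the second. By the Riemann--Lebesgue lemma, $\int f\chi_k^2\to\frac12\int f\phi^2$ for each $f\in L^\infty(\Omega)$.

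Insert both fields into $\mu_{\min}A\le B\le\mu_{\max}A$ and let $k\to\infty$. Since $\phi$ is arbitrary, almost everywhere
\[
 \mu_{\min}\sigma\le\eta\big(1+(\nabla h\cdot\vxi^\perp)^2\big)\le\mu_{\max}\sigma,\qquad
 \mu_{\min}\alpha\le\tfrac13\eta^3\le\mu_{\max}\alpha .
\]
Using a countable dense set of directions and continuity in $\vxi$, we may take the exceptional null set independent of $\vxi$. In the first chain, choose $\vxi$ parallel to $\nabla h(\vx)$ for the lower bound and perpendicular to it for the upper bound. This gives $\mu_{\min}\sigma\le\eta_{\min}$ and $\mu_{\max}\sigma\ge\max_\Omega\eta(1+|\nabla h|^2)$. The second chain gives $\mu_{\max}/\mu_{\min}\ge\rho^3$. Hence $\kappa_{\mA}(\mG)\ge\Gamma$.

For variable bathymetry, the two entries in \eqref{Eq:ks} are at most $\lambda_+\Gamma$ and $12\lambda_+\Gamma=2(4+\sqrt{13})\Gamma$. For flat bathymetry $\ks=\rho^3=\Gamma$, and Theorem~\ref{Thm:Main} shows that $(\sigma^\star,\alpha^\star)$ attains this value.
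\end{proof}

\end{document}
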